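# Shaping regression residuals in polynomial time: a convex order dichotomy under P ≠ NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints on Conditional Value-at-Risk (CVaR) allow the residual distribution of a linear fit to be shaped by linear programming. We determine which other requirements on that distribution can be imposed efficiently. Take any weakly closed set of acceptable distributions with bounded $r$th moments, $r\ge1$. Call it tractable if, for each fixed tolerance, a polynomial-time algorithm can list fits, one of which is acceptable within that tolerance whenever some fit is nearly acceptable. Assuming P ≠ NP, the set is tractable if and only if it is closed downward in convex order, that is, a union of sets defined by a mean and CVaR constraints. With an intercept, the same holds up to translation. For given tolerance and moment bound, one list of CVaR-constrained fits serves every tractable case, convex or not. The classification covers least absolute deviations, least squares and long-only portfolios. For $r<2$ we also find the best guarantee attainable for criteria that satisfy continuity and growth conditions. In particular, with an intercept and a nonpositive Value-at-Risk required at level $\alpha>1/2$, quantile regression attains the best polynomial-time approximation factor for absolute error, $\alpha/(1-\alpha)$. The lower bounds are worst-case statements about linear fits with an unrestricted number of covariates.

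*JEL classification:* C21; C61; C63; G11

*Keywords:* Risk measure; Constrained regression; Quantile regression; Convex order; Computational complexity

## 1. Introduction

A forecaster or hedger usually cares about more than the average size of the errors. Large errors of one sign may have to be rare, or small on average, or no worse than those of a benchmark. Each such wish is a requirement on the distribution of the residuals. Some can be handed to a linear programming solver, while others lead to integer programs. One would like to know whether this reflects the requirements themselves or only the formulations found so far.

Trindade et al. (2007) proposed to minimize the $\ell_1$ or $\ell_2$ loss subject to one or more constraints on the Conditional Value-at-Risk (CVaR) of the residuals, and described the effect as shaping their distribution. The method rests on the minimization formula of Rockafellar and Uryasev (2000, 2002). They also noted that a Value-at-Risk (VaR) constraint would compete directly with the quantile regression of Koenker and Bassett (1978). Imposing CVaR constraints at all levels gives the second-order dominance constraints of Dentcheva and Ruszczyński (2003). Risk measures that respect this order, without necessarily being convex, were characterized by Mao and Wang (2020).

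The negative results we know of treat particular criteria. Benati and Rizzi (2007) proved that portfolio selection with VaR is NP-hard, and Bernholt (2006) did so for several robust estimators. Guruswami and Raghavendra (2009) obtained sharp inapproximability for the number of satisfied linear inequalities. Clarkson et al. (2019) gave hardness of approximation for Tukey regression. Closer in spirit is Bodirsky et al. (2012), who show that adding to linear programming a fixed semi-algebraic relation that is not essentially convex makes exact feasibility NP-hard.

This paper classifies all closed requirements on the residual distribution that include a bound on some $\ell_r$ loss. Assuming P ≠ NP, a requirement can be imposed efficiently, to every fixed tolerance, exactly when it survives every mean-preserving contraction of the residuals (up to a shift, if there is an intercept). In that case CVaR constraints suffice to impose it. In this sense the method of Trindade et al. (2007) is complete. Convexity of the optimization problem is not needed.

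Two ingredients are borrowed. The enumeration of sorted vectors in our algorithm is of the kind used by Chakrabarty and Swamy (2019). The hard instances use the reduction method of Guruswami et al. (2016) and Briët et al. (2017), and the appearance of Gaussian laws in such instances is familiar from Raghavendra (2008). That method shows that an algorithm can be forced to replace parts of a residual distribution by Gaussian noise, at a scale of its own choosing. The main new step is to iterate this replacement. Products of many Gaussian factors either vanish or escape to infinity however they are rescaled, and this forces closure under convex order.

Section 2 collects the facts needed about risk measures. Section 3 gives the algorithm and the classification. Section 4 finds the best possible guarantees for $r<2$ and compares VaR constraints with quantile regression. Section 5 applies the results to criteria used in finance. The longer proofs are in the appendices.

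## 2. Risk measures: CVaR and convex order

Fix $r\ge1$. Let $\mathcal P_r$ be the set of laws $\mu$ of real random variables $Z$ with $\|\mu\|_r:=(\mathbb E|Z|^r)^{1/r}<\infty$. Write $F_\mu$ for the cumulative distribution function (cdf) and $\mathrm{VaR}_\alpha(\mu):=\inf\{z:F_\mu(z)\ge\alpha\}$. For $0\le\alpha<1$,

$$
\mathrm{CVaR}_\alpha(\mu):=\frac1{1-\alpha}\int_\alpha^1\mathrm{VaR}_\gamma(\mu)\,d\gamma=\inf_{t\in\mathbb R}\Big\{t+\frac{\mathbb E[Z-t]^+}{1-\alpha}\Big\}.\tag{1}
$$

These symbols are applied to a vector $u\in\mathbb R^n$ through its empirical law. Thus $\|u\|_r^r=n^{-1}\sum_i|u_i|^r$, and $\mathrm{CVaR}_{k/n}(u)$ is the mean of the $n-k$ largest entries.

We use two distances. The Wasserstein distance $W_r(\mu,\nu)$ is the minimum of $(\mathbb E|Z-Z'|^r)^{1/r}$ over couplings of the two laws. The Lévy distance is

$$
d(\mu,\nu):=\inf\{h>0:F_\mu(z-h)-h\le F_\nu(z)\le F_\mu(z+h)+h\ \text{ for all }z\}.
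$$

It metrizes weak convergence and is at most $\sup|F_\mu-F_\nu|$. It is at most $h$ if some coupling has $\mathrm{Prob}(|Z-Z'|>h)\le h$, so $d\le W_r^{1/2}$.

The *convex order* is defined by

$$
\nu\preceq\mu\iff\nu,\mu\text{ have equal means and }\mathrm{CVaR}_\alpha(\nu)\le\mathrm{CVaR}_\alpha(\mu)\text{ for all }\alpha\in(0,1).\tag{2}
$$

Equivalently, $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for all convex $\varphi$. Equivalently again, there are $W\sim\nu$ and $Z\sim\mu$ with $\mathbb E[Z\mid W]=W$ (Strassen, 1965; Shaked and Shanthikumar, 2007, Section 3.A).

If $\mu=(1-\eta)\lambda+\eta\sigma$ with $0<\eta\le1$, then *fusing* $\sigma$ means replacing it by the point mass at its mean (Elton and Hill, 1992).

**Remark 1.** Let $\nu\preceq\mu\in\mathcal P_r$, with $(W,Z)$ as above. Two standard facts will be used.

(a) For each $\mu'\in\mathcal P_r$ there is $\nu'\preceq\mu'$ with $W_r(\nu,\nu')\le W_r(\mu,\mu')$. Indeed, adjoin $Z'\sim\mu'$ optimally coupled to $Z$, and take the law of $\mathbb E[Z'\mid W]$.

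(b) The law $\nu$ is a weak limit of laws obtained by writing $\mu$ as a finite mixture and fusing each component. Indeed, let $\mathcal G_k$ be increasing finite $\sigma$-fields that generate $\sigma(W)$. Fusing the conditional laws of $Z$ on the atoms of $\mathcal G_k$ gives the law of $\mathbb E[Z\mid\mathcal G_k]=\mathbb E[W\mid\mathcal G_k]$, and this variable tends to $W$ almost surely.

## 3. Linear regression with shape constraints

An *instance* consists of a rational $n\times p$ matrix $X$, a rational vector $y$, and a rational polyhedron $B\subseteq\mathbb R^p$. Both $n$ and $p$ are part of the input. A *fit* is a point $\beta\in B$. Its residual vector is $e(\beta):=y-X\beta$, with empirical law $L(\beta)$. We consider three classes of instances:

- *General regression:* $B=\mathbb R^p$.
- *Regression with intercept:* $B=\mathbb R^p$, and $X$ has a column of ones.
- *Long-only selection:* $B$ is the unit simplex, and $e(\beta)$ is the vector of portfolio losses.

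An *algorithm* is deterministic, runs in polynomial time, and returns a list of rational fits. Allowing a list avoids assumptions on how a requirement is presented, and it strengthens the lower bounds. When the requirement can be evaluated efficiently, one keeps the best listed fit.

**Definition 2.** A *specification* is a weakly closed set of laws $\mathcal A$ with $\sup_{\mu\in\mathcal A}\|\mu\|_r<\infty$. It is *tractable* for a class of instances if, for every $\varepsilon>0$, there are $\delta>0$ and an algorithm with the following property on that class. Whenever some fit has law within $W_r$-distance $\delta$ of a member of $\mathcal A$, some listed fit has law within $W_r$-distance $\varepsilon$ of a member of $\mathcal A$. It is *weakly tractable* if this holds with $d$ in place of $W_r$ in the conclusion.

For example, $\{\mu:\|\mu\|_r\le K,\ \mathrm{CVaR}_\alpha(\mu)\le\omega\}$ is a specification for $0<\alpha<1$. With $r=1,2$, these are the level sets of the problems of Trindade et al. (2007). Replacing CVaR by VaR gives another specification.

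For $a,b\in\mathbb Q^n$, consider the CVaR-constrained regression

$$
\min_{\beta\in B}\|e(\beta)\|_1\quad\text{s.t.}\quad
\begin{aligned}
\mathrm{CVaR}_{k/n}(e(\beta))&\le\mathrm{CVaR}_{k/n}(b),\\
\mathrm{CVaR}_{k/n}(-e(\beta))&\le\mathrm{CVaR}_{k/n}(-a),
\end{aligned}
\qquad 0\le k<n.\tag{3}
$$

By (1), this is a linear program of polynomial size. Polynomially many such programs approximately dominate every fit of bounded loss, as Appendix A proves.

**Theorem 3 (A universal list of fits).** *Fix $r\ge1$ and $K,\varepsilon>0$. There is an algorithm that lists only solutions of programs (3) and has the following property on every instance. For each fit $\beta$ with $\|e(\beta)\|_r\le K$, there are a listed fit $\hat\beta$ and a law $\nu\preceq L(\beta)$ with $W_r(L(\hat\beta),\nu)\le\varepsilon$.*

The main result, proved in Appendix B, says that no other method makes any further specification tractable.

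**Theorem 4 (Dichotomy).** *Assume P ≠ NP. Let $r\ge1$, and let $\mathcal A$ be a specification.*

*(i) For general regression, and also for long-only selection, tractability and weak tractability are each equivalent to*

$$
\mu\in\mathcal A,\ \ \nu\preceq\mu\quad\Longrightarrow\quad\nu\in\mathcal A.\tag{4}
$$

*(ii) For regression with intercept, they are each equivalent to*

$$
\mu\in\mathcal A,\ \ \nu\preceq\mu\quad\Longrightarrow\quad\text{some translate of }\nu\text{ lies in }\mathcal A.\tag{5}
$$

*Every tractable case is solved by the list of Theorem 3, followed in (ii) by a grid search over the intercept.*

By (2), condition (4) says precisely that $\mathcal A$ is a union of sets, each defined by a value of the mean and upper bounds on CVaRs.

**Remark 5.** Weak closedness cannot be omitted. The set $\{\mu:\|\mu\|_2=1\}$ violates (4). Yet it is easily handled in general regression: start at the least squares fit and, if its norm is below one and $X\ne0$, move a coefficient until the norm is close to one.

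The scope of the theorems should also be kept in mind. The degree of the polynomial in Theorem 3 depends on $r$, $K$ and $\varepsilon$. The lower bounds concern worst-case data and linear fits. They make no claim about nonlinear predictors, or about data from a correctly specified model.

We next pass from constraints to objectives. Call $\Phi:\mathcal P_r\to\mathbb R$ *regular* if its sublevel sets are specifications and it is uniformly $W_r$-continuous on each set $\{\|\mu\|_r\le K\}$. An *approximation scheme* provides, for all $K,\varepsilon>0$, an algorithm such that

$$
\min_{\hat\beta\text{ listed}}\Phi(L(\hat\beta))\le\Phi(L(\beta))+\varepsilon\quad\text{for every fit with }\|e(\beta)\|_r\le K.
$$

**Corollary 6.** *Assume P ≠ NP, and let $r\ge1$. In general regression or long-only selection, a regular criterion $\Phi$ has an approximation scheme if and only if $\nu\preceq\mu$ implies $\Phi(\nu)\le\Phi(\mu)$.*

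*Proof.* Sufficiency follows from Theorem 3 and uniform continuity, since $\nu\preceq\mu$ implies $\|\nu\|_r\le\|\mu\|_r$.

Conversely, suppose there is a scheme. Take a nonempty set $\mathcal A=\{\Phi\le c\}$ and $\varepsilon>0$. Specifications are weakly compact. Hence, for small $h>0$, every member of $\{\Phi\le c+2h\}$ is within Lévy distance $\varepsilon$ of $\mathcal A$. For small $\delta$, all laws within $W_r$-distance $\delta$ of $\mathcal A$ have $\Phi\le c+h$, and their norms are bounded. The scheme with accuracy $h$ therefore makes $\mathcal A$ weakly tractable. By Theorem 4, every sublevel set satisfies (4). ∎

## 4. VaR-constrained regression and quantile regression

For an intractable criterion, one may still ask what can be guaranteed. Suppose that some fit has law close to $\mu$. Theorem 3 and Remark 1(a) give a fit with law close to some $\nu\preceq\mu$, with no control over which one. For $r<2$, no algorithm has such control. The proof is in Appendix C.

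**Theorem 7 (Every contraction can be forced).** *Assume P ≠ NP. Let $1\le r<2$, $\nu\preceq\mu\in\mathcal P_r$, and $K,\delta,\varepsilon>0$. For each of the three classes and every algorithm, there is an instance in that class such that:*

*(i) some fit satisfies $W_r(L(\beta),\mu)\le\delta$;*

*(ii) every listed fit with $\|e(\hat\beta)\|_1\le K$ has law within Lévy distance $\varepsilon$ of $\nu$ or, in regression with intercept, of a translate of $\nu$.*

Say that a level $c$ is *guaranteed at* $\mu$ if there are $\delta>0$ and an algorithm that lists a fit with $\Phi(L(\hat\beta))\le c$ whenever some fit has $W_r(L(\beta),\mu)\le\delta$.

**Corollary 8.** *Assume P ≠ NP, let $1\le r<2$, and let $\Phi$ be regular. In general regression or long-only selection, the infimum of the levels guaranteed at $\mu\in\mathcal P_r$ is*

$$
\overline\Phi(\mu):=\sup_{\nu\preceq\mu}\Phi(\nu).
$$

*Proof.* Theorem 3, Remark 1(a) and uniform continuity give every $c>\overline\Phi(\mu)$. If $c<\Phi(\nu)$ for some $\nu\preceq\mu$, then $\{\Phi\le c\}$ has bounded first moments and positive Lévy distance from $\nu$. Theorem 7 excludes the level $c$. ∎

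The same argument applies to VaR, in these two classes and with $r<2$. Theorem 3 guarantees $\mathrm{VaR}_\alpha\le c$ for each $c>\mathrm{CVaR}_\alpha(\mu)$, because VaR is at most CVaR and CVaR is $W_1$-Lipschitz. If $c<\mathrm{CVaR}_\alpha(\mu)$, choose $\alpha'<\alpha$ with $\mathrm{CVaR}_{\alpha'}(\mu)>c$ and fuse the upper tail of mass $1-\alpha'$. Every law near the result has $\mathrm{VaR}_\alpha>c$. So this level cannot be guaranteed together with any fixed bound on the $\ell_1$ loss. This is a computational counterpart of the characterization of CVaR as the least law-invariant convex risk measure above VaR (Föllmer and Schied, 2004, Chapter 4).

With an intercept, a VaR constraint can always be met by a shift, and the question is the cost in accuracy. Consider

$$
\min_\beta\|e(\beta)\|_1\quad\text{s.t.}\quad\mathrm{VaR}_\alpha(e(\beta))\le0.\tag{6}
$$

**Proposition 9 (Optimality of quantile regression).** *Consider regression with intercept, and let $1/2<\alpha<1$. Quantile regression at level $\alpha$ is feasible for (6), and its $\ell_1$ loss is at most $\alpha/(1-\alpha)$ times the optimum. If P ≠ NP, no algorithm achieves a smaller constant factor. This remains true if it is compared only with fits having at most a fraction $\theta$ of positive residuals, for any fixed $0<\theta\le1-\alpha$.*

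*Proof.* Quantile regression minimizes $\sum_i\rho(e_i)$, where $\rho(z)=\alpha[z]^++(1-\alpha)[-z]^+$. If more than $n(1-\alpha)$ residuals were positive, raising the intercept would reduce this sum. The fit is therefore feasible. The factor follows from $(1-\alpha)|z|\le\rho(z)\le\alpha|z|$.

Suppose an algorithm achieves a factor $\kappa<\alpha/(1-\alpha)$. Choose $w>1-\alpha$ with $\kappa w<1-w$. Let $\nu$ be Bernoulli with mean $w$. Let $\mu$ put mass $w\theta/2$ at $2/\theta$ and the rest at zero. Then $\nu\preceq\mu$. Apply Theorem 7 with $r=1$, $K=2\kappa$, and small $\delta,\varepsilon$.

Lower all residuals of the fit in (i) by $\sqrt\delta$. At most a fraction $\theta/2+\sqrt\delta\le\theta$ remain positive, and the loss is at most $w+\delta+\sqrt\delta$. The algorithm must therefore list a feasible fit with loss at most $\kappa(w+\delta+\sqrt\delta)\le K$.

By (ii), the law of this fit is within Lévy distance $\varepsilon$ of $\nu$ shifted by some $c$. For $\varepsilon<\alpha-(1-w)$, feasibility forces $c+1\le\varepsilon$. The loss is then at least $(1-w-\varepsilon)(1-2\varepsilon)$. For small $\delta,\varepsilon$, this contradicts $\kappa w<1-w$. ∎

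At $\alpha=0.95$ the best factor is thus 19.

Least squares with a VaR constraint is also intractable, by Theorem 4(ii). Let $\mu$ be the centered Bernoulli law with upper mass $1-\alpha$. It satisfies $\mathrm{VaR}_\alpha\le0$ and has second moment $\alpha(1-\alpha)$. Fuse its upper atom with a small part of the lower one. Any translate of the result with $\mathrm{VaR}_\alpha\le0$ has second moment at least $\alpha-o(1)$. Hence (5) fails for $\{\|\cdot\|_2^2\le\alpha(1-\alpha),\ \mathrm{VaR}_\alpha\le0\}$.

## 5. Case study: criteria used in finance

Throughout this section we assume P ≠ NP and consider general regression or long-only selection.

*Stochastic dominance.* Fix a nondegenerate benchmark $\mu$ with $\|\mu\|_r\le K$, and restrict attention to laws of norm at most $K$. Requiring the CVaR at every level in $(0,1)$ to be at most that of $\mu$ satisfies (4). Requiring the same of VaR does not, since this accepts $\mu$ and rejects the point mass at its mean. So second-order dominance is tractable, and first-order dominance is intractable for every such benchmark.

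*Skewness and kurtosis.* Let $m$ be the mean and $k_j$ the central moments. Put $\Phi=|m|+ak_2+bk_3+ck_4$ with $c>0$. This is regular for $r=4$: under weak convergence with bounded fourth moments, the first three moments converge and the fourth is lower semicontinuous.

If $q(z)=az^2+bz^3+cz^4$ is convex, then $\Phi$ is monotone in convex order. Otherwise, take a centered law with equal atoms at two points where midpoint convexity fails. Fusing them increases $\Phi$. By Corollary 6, there is an approximation scheme exactly when $q''\ge0$, that is, when $3b^2\le8ac$.

*Capped penalties.* For a measurable schedule of limits $\omega(\cdot)$, let

$$
\Phi(\mu)=\|\mu\|_1+\int_0^1\min\{1,[\mathrm{CVaR}_\alpha(\mu)-\omega(\alpha)]^+\}\,d\alpha.
$$

For $0<\alpha<1$, CVaR is weakly lower semicontinuous and $W_1$-Lipschitz with constant $1/(1-\alpha)$. Hence $\Phi$ is regular for $r=1$. It is monotone in convex order, so it has an approximation scheme, although it need not be convex in $\beta$.

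*Robust risk measures.* Let $R$ be any nonconstant weakly continuous functional on $\mathcal P_r$, such as a trimmed tail mean. Choose laws with $R(\nu)>R(\mu)$, and independent $W\sim\nu$, $Z\sim\mu$. By an independent coin toss, let $Z_\eta$ equal $Z$ with probability $1-\eta$, and $(W-(1-\eta)\mathbb EZ)/\eta$ otherwise.

Then $\mathbb E[Z_\eta\mid W]=W$, while the law of $Z_\eta$ tends weakly to $\mu$ as $\eta\to0$. So $\{R\le c,\ \|\cdot\|_r\le K\}$ violates (4) for suitable $c,K$. Cont et al. (2010) found a conflict between robustness and coherence of risk measures. Robustness, in the sense of weak continuity, also conflicts with tractability.

## Appendix A. Proof of Theorem 3

We first bracket all sorted vectors of bounded norm. We may take $K$ to be an integer. Choose a rational $\theta\in(0,1)$ with

$$
2K\theta^{1/r}+2\theta(1+3K)\le\varepsilon.
$$

Let $\Gamma$ consist of zero and the numbers $\pm\theta(1+\theta)^j$, $j\ge0$, up to the first one of modulus at least $Kn$. Let $I$ consist of those numbers $\lfloor(1+\theta)^j\rfloor$ and $n+1-\lfloor(1+\theta)^j\rfloor$, $j\ge0$, that lie in $\{1,\dots,n\}$. Both sets have $O(\log n)$ elements, and $1,n\in I$. Consecutive elements $k<k'$ of $I$ satisfy

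$$
k'-k-1\le2\theta\min\{k,\ n+1-k'\}.\tag{A.1}
$$

For each index $i$, let $i^-\le i\le i^+$ be the nearest elements of $I$. For each pair of nondecreasing maps $f_1,f_2:I\to\Gamma$, put $a_i=f_1(i^-)$ and $b_i=f_2(i^+)$. The algorithm solves (3) for every such pair and lists an optimum whenever the program is feasible. There are at most $4^{|I|+|\Gamma|}$ pairs, a polynomial in $n$.

Let $u$ be $e(\beta)$ sorted in nondecreasing order, with $\|u\|_r\le K$. Put $\underline u_i=u_{i^-}$, $\overline u_i=u_{i^+}$, and $\varphi(z)=\operatorname{sign}(z)|z|^r$. For $z\le z'$ we have $(z'-z)^r\le2^{r-1}(\varphi(z')-\varphi(z))$. Summing over consecutive $k<k'$ in $I$ and using (A.1),

$$
\sum_i(\overline u_i-\underline u_i)^r\le2^r\theta\sum_{(k,k')}\min\{k,n+1-k'\}\big(\varphi(u_{k'})-\varphi(u_k)\big)\le2^r\theta\sum_i|u_i|^r.
$$

To see the last inequality, take a level $s$ strictly between $\varphi(u_k)$ and $\varphi(u_{k'})$. If $s>0$, at least $n+1-k'$ of the $\varphi(u_i)$ exceed $s$. If $s<0$, at least $k$ of them are below $s$. Now integrate over $s$.

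Thus $\|\overline u-\underline u\|_r\le2K\theta^{1/r}$, and both vectors have norm at most $3K$. Round $\underline u$ down and $\overline u$ up to $\Gamma$. Rounding moves an entry $z$ by at most $\theta(1+|z|)$. We obtain one of the enumerated pairs, with

$$
a\le u\le b,\qquad\|b-a\|_r\le\varepsilon.
$$

The fit $\beta$ is feasible for this program. Let $\hat e$ be the residual vector of its listed solution.

Let $\Pi$ be the convex hull of the permutations of $u$. By Jensen's inequality, the law of each vector in $\Pi$ is below $L(\beta)$ in convex order. It remains to show that $\hat e$ is within $\varepsilon$ of $\Pi$. Write $\langle w,z\rangle=n^{-1}\sum_iw_iz_i$, and let $r'$ be conjugate to $r$. By duality,

$$
\min_{z\in\Pi}\|\hat e-z\|_r=\max_{\|w\|_{r'}\le1}\Big\{\langle w,\hat e\rangle-\max_{z\in\Pi}\langle w,z\rangle\Big\}.
$$

Fix $w$, and permute $w$ and $\hat e$ together so that $w$ is nondecreasing. Then $[w]^+$ is a nonnegative combination of indicators of final segments, and $[-w]^+$ is one of initial segments. The constraints in (3) give

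$$
\langle[w]^+,\hat e\rangle\le\langle[w]^+,b\rangle,\qquad\langle[-w]^+,\hat e\rangle\ge\langle[-w]^+,a\rangle.
$$

Hence $\langle w,\hat e-u\rangle\le\langle|w|,b-a\rangle\le\varepsilon$. Since $u\in\Pi$, this completes the proof. ∎

## Appendix B. Proof of Theorem 4

### B.1. Sufficiency

Let $\delta\le\min\{1,\varepsilon/3\}$ be a positive rational, and let $K\ge1+\sup_{\mathcal A}\|\mu\|_r$ be an integer. Run the algorithm of Theorem 3 with accuracy $\delta$. Suppose some fit is within $\delta$ of $\mu\in\mathcal A$. By Remark 1(a), some listed fit is within $2\delta$ of a law $\nu\preceq\mu$.

Under (4), $\nu\in\mathcal A$. Under (5), a shift of $\nu$ by some $c$ lies in $\mathcal A$, and comparing means gives $|c|\le2K$. In that case, add to the list all shifts of the intercept by multiples of $\delta$ in $[-2K,2K]$. One of the resulting laws is within $3\delta$ of $\mathcal A$.

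This proves tractability, which implies weak tractability because $d\le W_r^{1/2}$.

### B.2. Hard instances

A *label cover instance* is a regular graph $(V,E)$ with a map $\pi_{f,v}:\{1,\dots,N\}\to\{1,\dots,N'\}$ for each edge $f$ and each endpoint $v$ of $f$. A labeling of the vertices by $\{1,\dots,N\}$ satisfies an edge if the labels of its endpoints have the same image. We use the following theorem of Guruswami et al. (2016), as stated in Briët et al. (2017; Theorem 2.1 of arXiv:1412.4413).

> For each $\zeta>0$ there is an integer $D$ such that, for each $\gamma>0$, there are $N,N'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a fraction $\zeta$. This holds for instances with the following properties.
>
> 1. Every fiber of every $\pi_{f,v}$ has at most $D$ elements.
> 2. For each $v$ and $j\ne j'$, at most a fraction $\gamma$ of the edges $f$ at $v$ have $\pi_{f,v}(j)=\pi_{f,v}(j')$.
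> 3. Any set of $h|V|$ vertices spans at least $h^2|E|/2$ edges.

A *splitting* is a finite mixture $\mu=\sum_gw_g\sigma_g$ of finitely supported laws, in which all weights, atoms and probabilities are rational. Let $m_g$ and $s_g$ be the mean and standard deviation of $\sigma_g$. Let $(M,S)$ equal $(m_g,s_g)$ with probability $w_g$. From here on, $\xi$ is standard normal.

**Lemma B.1.** *Assume P ≠ NP. Fix a splitting of $\mu$, a number $\varepsilon>0$, one of the three classes, and an algorithm. There is an instance in that class such that:*

*(i) some fit has law exactly $\mu$;*

*(ii) for each listed fit, the cdf of its residuals is uniformly within $\varepsilon$ of the cdf of*

$$
c+M+TS\xi\tag{B.1}
$$

*for some constant $c$ and random variable $T\ge0$, with $(M,S)$, $T$ and $\xi$ independent. Here $c=0$ except in regression with intercept.*

*Proof.* Fix a small rational $\tau>0$. Use the quoted theorem with $\zeta=\tau^6/64$, and then with $\gamma=\tau^2/(4J^2)$, where $J=16D^2/\tau^2$.

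Let $\mathcal H$ be the affine space of arrays $a=(a_v)_{v\in V}$, $a_v\in\mathbb R^N$, such that $\sum_ja_{vj}=1$ for all $v$ and

$$
\sum_{j\in\pi_{f,v}^{-1}(i)}a_{vj}=\sum_{j\in\pi_{f,v'}^{-1}(i)}a_{v'j}\quad\text{for all edges }f=\{v,v'\}\text{ and all }i.\tag{B.2}
$$

A labeling that satisfies all edges gives a point of $\mathcal H$ whose blocks $a_v$ are coordinate vectors. Write $|a_v|$ for the Euclidean norm, which is positive. Call $v$ *peaked* if $\max_j|a_{vj}|>\tau|a_v|$.

*Decoding.* Suppose that some $a\in\mathcal H$ has at least $\tau|V|$ peaked vertices. We claim that some labeling satisfies a fraction $\zeta$ of the edges. The argument is that of Briët et al. (2017, Section 3), in a form that needs no bound on the norms.

The set $\Lambda_v=\{j:|a_{vj}|>\tau|a_v|/(4D)\}$ has at most $J$ elements. Call an edge good if, at both endpoints $v$, its map is injective on $\Lambda_v$. By property 2 and regularity, at most a fraction $\gamma J^2=\tau^2/4$ of the edges are not good. By property 3, at least a fraction $\tau^2/4$ are good and have both endpoints peaked.

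Take such an edge $f=\{v,v'\}$, with $|a_v|\ge|a_{v'}|$. Choose $j$ with $|a_{vj}|>\tau|a_v|$, and put $i=\pi_{f,v}(j)$. The other members of this fiber lie outside $\Lambda_v$. So both sides of (B.2) exceed $3\tau|a_v|/4\ge3\tau|a_{v'}|/4$ in modulus.

On the right side, the terms outside $\Lambda_{v'}$ total at most $\tau|a_{v'}|/4$ in modulus, and at most one term lies inside. Thus some $j'$ with $\pi_{f,v'}(j')=i$ has $|a_{v'j'}|\ge\tau|a_{v'}|/2$.

Label each peaked vertex $v$ independently and uniformly from $\{j:|a_{vj}|\ge\tau|a_v|/2\}$, a set of size at most $4/\tau^2$. Each edge just considered is satisfied with probability at least $\tau^4/16$. The expected fraction of satisfied edges is at least $\tau^6/64$, which proves the claim.

*The regression.* Suppose $\mathcal H$ is nonempty. By Gaussian elimination, write its points as an affine function of their free coordinates $\beta\in\mathbb R^p$. If there are none, use one dummy coefficient. For each $v$, each $g$, and each $z\in(\operatorname{supp}\sigma_g)^N$, form an observation with residual

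$$
\sum_{j=1}^Na_{vj}z_j.
$$

This is affine in $\beta$. Repeat the observation in proportion to $w_g\prod_j\sigma_g(\{z_j\})$. These proportions are fixed rationals, so the construction takes polynomial time. A labeling that satisfies all edges gives a fit $\beta\in\{0,1\}^p$ with law $\mu$.

For regression with intercept, append a column of ones, which adds a free constant $c$ to all residuals. For long-only selection, use $p+1$ assets with loss vectors $y,\ y-pX_1,\dots,y-pX_p$, where the $X_j$ are the columns of $X$. The portfolio $(x_0,\dots,x_p)$ then has the residuals of $\beta=p(x_1,\dots,x_p)$, and every $\beta\in\{0,1\}^p$ arises in this way.

*The residual law.* Fix a vertex $v$ that is not peaked, and a component $g$. The residual is a weighted sum of independent draws from $\sigma_g$, with mean $m_g$ and standard deviation $|a_v|s_g$. Moreover, $\sum_j|a_{vj}|^3\le\tau|a_v|^3$. By the Berry–Esseen theorem, its cdf is within $C\tau$ of that of $m_g+|a_v|s_g\xi$, where $C$ depends only on the splitting. If $s_g=0$, the two laws are equal.

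Take $T=|a_v|$ for a uniformly random vertex $v$. If fewer than $\tau|V|$ vertices are peaked, the residual cdf is within $(C+1)\tau$ of the cdf of (B.1). We choose $\tau$ so that $(C+1)\tau\le\varepsilon$.

*Conclusion.* Consider the following polynomial-time test. Reject if $\mathcal H$ is empty. Otherwise run the given algorithm, and accept if some listed fit has at least $\tau|V|$ peaked vertices. By the decoding claim, the test rejects whenever every labeling satisfies less than a fraction $\zeta$. Since P ≠ NP, it must also reject some fully satisfiable instance. The regression built from that instance satisfies (i) and (ii). ∎

### B.3. Necessity

Let $\mathcal A$ be weakly tractable. In regression with intercept, let $\mathcal A^*$ be the set of all translates of members of $\mathcal A$. In the other two classes, let $\mathcal A^*=\mathcal A$ and read all shifts below as zero. We must show that $\mathcal A^*$ is closed downward in convex order. Recall that $\mathcal A$ is weakly compact.

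*Step 1: limits of hard instances.* Suppose that a sequence of splittings, with associated pairs $(M_k,S_k)$, has laws converging in $W_r$ to a member of $\mathcal A^*$. Then, along a subsequence, there are $c_k$ and $T_k$ as in Lemma B.1 such that

$$
\operatorname{law}(c_k+M_k+T_kS_k\xi)\ \text{ converges weakly to a member of }\mathcal A.\tag{B.3}
$$

To see this, for each $j$ take the $\delta$ and the algorithm that weak tractability provides for $\varepsilon=1/j$. Choose $k$ so large that the $k$th law is within $\delta$ of the limit. Apply Lemma B.1 with accuracy $1/j$. The resulting instance has a fit within $\delta$ of $\mathcal A$, after a shift if there is an intercept. Hence a law of the form (B.1) is within Lévy distance $2/j$ of $\mathcal A$. Compactness gives (B.3).

*Step 2: a compactness observation.* Fix a decomposition $(1-\eta)\lambda+\eta\sigma\in\mathcal A^*$, where $0<\eta\le1$ and $\sigma$ has mean $m$. If $\eta=1$, omit $\lambda$ throughout. Let $\mathcal U$ be the collection of symmetric random variables $U$ with

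$$
(1-\eta)\lambda+\eta\operatorname{law}(m+U)\in\mathcal A^*.
$$

Each such $U$ has a finite $r$th moment. Our aim is to show that $0\in\mathcal U$.

Suppose that $\eta_k\to\eta$, $m_k\to m$, $\lambda_k\to\lambda$ weakly, and the $U_k$ are symmetric. Suppose also that the laws

$$
(1-\eta_k)\lambda_k+\eta_k\operatorname{law}(m_k+U_k),
$$

shifted by constants $c_k$, converge weakly to a member of $\mathcal A$. Then a subsequence of $U_k$ converges in law to a member of $\mathcal U$.

Indeed, $c_k+m_k+U_k$ is tight because $\eta>0$. Its median $c_k+m_k$ is therefore bounded, so $U_k$ is tight. It remains to pass to a subsequence along which both $c_k$ and $U_k$ converge.

*Step 3: $\mathcal U$ is nonempty.* Approximate $\lambda$ and $\sigma$ in $W_r$ by finitely supported rational laws $\lambda_k$ and $\sigma_k$, and $\eta$ by rationals $\eta_k$. Split $(1-\eta_k)\lambda_k+\eta_k\sigma_k$ into the individual atoms of $\lambda_k$ and the single component $\sigma_k$.

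The atoms have standard deviation zero, so (B.1) only shifts them. Thus (B.3) has the form considered in Step 2, with $m_k$ the mean of $\sigma_k$, $s_k$ its standard deviation, and $U_k=T_ks_k\xi$. This gives some $U^{(0)}\in\mathcal U$.

*Step 4: multiplication by a Gaussian factor.* We claim that for each $U\in\mathcal U$ there is $T\ge0$ with $UT\xi\in\mathcal U$, the three factors being independent. We may assume that $U$ is not almost surely zero.

Approximate the law of $|U|$ in $W_r$ by finitely supported rational laws of variables $R_k\ge0$. Take rationals $m_k\to m$. Form a splitting from the atoms of $\lambda_k$, with total weight $1-\eta_k$, and the uniform laws on $\{m_k-x,m_k+x\}$, with weights $\eta_k\mathrm{Prob}(R_k=x)$. Its law tends in $W_r$ to $(1-\eta)\lambda+\eta\operatorname{law}(m+U)$.

The component indexed by $x$ has mean $m_k$ and standard deviation $x$. By Steps 1 and 2, a subsequence of $R_kT_k\xi$ converges in law to a member of $\mathcal U$. There is $h>0$ with $\mathrm{Prob}(R_k|\xi|>h)\ge h$ for all large $k$. Therefore, for $t>0$,

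$$
h\,\mathrm{Prob}(T_k>t)\le\mathrm{Prob}(|R_kT_k\xi|>ht),
$$

and $T_k$ is tight. Along a further subsequence, $T_k\to T$ in law. The limit $|U|T\xi$ has the law of $UT\xi$, which proves the claim.

*Step 5: iteration.* By Steps 3 and 4, $\mathcal U$ contains variables

$$
U^{(j)}=U^{(0)}\,T^{(1)}\cdots T^{(j)}\,\xi_1\cdots\xi_j,\qquad j\ge1,
$$

with all factors independent and the $\xi_i$ standard normal. By compactness of $\mathcal A$ and Step 2, a subsequence converges in law to some $U^{(\infty)}\in\mathcal U$.

Let $0<a<b<\infty$. Conditioning on all factors other than the $\xi_i$ gives

$$
\mathrm{Prob}(a<|U^{(j)}|<b)\le\sup_{x\in\mathbb R}\mathrm{Prob}\Big(x<\sum_{i=1}^j\log|\xi_i|<x+\log\frac ba\Big).
$$

The variable $\log|\xi|$ has finite positive variance, so the right side tends to zero by the central limit theorem. By the portmanteau theorem, $\mathrm{Prob}(a<|U^{(\infty)}|<b)=0$. Since $a$ and $b$ are arbitrary, $U^{(\infty)}=0$ almost surely. Thus $\mathcal A^*$ is closed under fusing a component.

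*Step 6: from fusions to convex order.* Let $\nu\preceq\mu\in\mathcal A$. By Remark 1(b) and repeated use of Step 5, $\nu$ is a weak limit of laws $\nu_k\in\mathcal A^*$. The shifts that carry the $\nu_k$ into $\mathcal A$ are bounded, since both $(\nu_k)$ and $\mathcal A$ are tight. Passing to a subsequence and using closedness gives $\nu\in\mathcal A^*$. This is (4) or (5), according to the class. ∎

## Appendix C. Proof of Theorem 7

By Remark 1(b) and rational approximation of the components, there is a splitting with law $\mu_0$ and pair $(M_0,S_0)$ such that

$$
W_r(\mu_0,\mu)\le\delta/2,\qquad d(\operatorname{law}(M_0),\nu)\le\varepsilon/4.
$$

Choose a rational $\eta\in(0,1)$ with $\eta\le\varepsilon/8$ and $\eta^{1/r}(\|\mu_0\|_r+1)\le\delta/2$. Multiply the existing weights by $1-\eta$ and add one component of weight $\eta$. For a large integer $A$, this component puts mass $1/(2\lceil A^r\rceil)$ at each of $\pm A$ and the rest at zero.

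The new component has $r$th absolute moment at most one, so the new mixture is within $W_r$-distance $\delta$ of $\mu$. Its variance is $s^2=A^2/\lceil A^r\rceil$, which tends to infinity with $A$ because $r<2$.

Apply Lemma B.1 with accuracy $\varepsilon'\le\varepsilon/2$. This gives (i). For (ii), take a listed fit with $\|e(\hat\beta)\|_1\le K$, and let $c$ and $T$ be as in (B.1).

Consider the event that the new component is chosen and $T>s^{-1/2}$. On this event, (B.1) is conditionally normal with standard deviation above $\sqrt s$. Its modulus then exceeds $\sqrt s/2$ with probability at least $1/2$, whatever the value of $c$. Markov's inequality for the residuals and the bound on the cdfs give

$$
\frac\eta2\,\mathrm{Prob}(T>s^{-1/2})\le\frac{2K}{\sqrt s}+2\varepsilon'.
$$

The variable $S_0$ is bounded, and neither it nor $\eta$ depends on $A$. Choosing $A$ large and $\varepsilon'$ small at the outset therefore ensures that, for every such fit,

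$$
\mathrm{Prob}(TS_0|\xi|>\varepsilon/4)\le\varepsilon/8.
$$

We can thus couple $M+TS\xi$ and $M_0$ so that they differ by more than $\varepsilon/4$ with probability at most $\eta+\varepsilon/8\le\varepsilon/4$. The Lévy distance from $L(\hat\beta)$ to $\nu$ shifted by $c$ is then at most $\varepsilon'+\varepsilon/4+\varepsilon/4\le\varepsilon$. Since $c=0$ except in regression with intercept, this proves (ii). ∎

## References

Benati, S., Rizzi, R., 2007. A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem. *European Journal of Operational Research* 176, 423–434.

Bernholt, T., 2006. Robust estimators are hard to compute. Technical Report, SFB 475, Universität Dortmund.

Bodirsky, M., Jonsson, P., von Oertzen, T., 2012. Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science* 8 (4).

Briët, J., Regev, O., Saket, R., 2017. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13. arXiv:1412.4413.

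Chakrabarty, D., Swamy, C., 2019. Approximation algorithms for minimum norm and ordered optimization problems. In: *Proceedings of the 51st ACM Symposium on Theory of Computing*.

Clarkson, K.L., Wang, R., Woodruff, D.P., 2019. Dimensionality reduction for Tukey regression. In: *Proceedings of the 36th International Conference on Machine Learning*. arXiv:1905.05376.

Cont, R., Deguest, R., Scandolo, G., 2010. Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance* 10, 593–606.

Dentcheva, D., Ruszczyński, A., 2003. Optimization with stochastic dominance constraints. *SIAM Journal on Optimization* 14, 548–566.

Elton, J., Hill, T.P., 1992. Fusions of a probability distribution. *The Annals of Probability* 20, 421–454.

Föllmer, H., Schied, A., 2004. *Stochastic Finance: An Introduction in Discrete Time*, second ed. Walter de Gruyter, Berlin.

Guruswami, V., Raghavendra, P., 2009. Hardness of learning halfspaces with noise. *SIAM Journal on Computing* 39, 742–765.

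Guruswami, V., Raghavendra, P., Saket, R., Wu, Y., 2016. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms* 12 (1).

Koenker, R., Bassett, G., 1978. Regression quantiles. *Econometrica* 46, 33–50.

Mao, T., Wang, R., 2020. Risk aversion in regulatory capital principles. *SIAM Journal on Financial Mathematics* 11, 169–200.

Raghavendra, P., 2008. Optimal algorithms and inapproximability results for every CSP? In: *Proceedings of the 40th ACM Symposium on Theory of Computing*, pp. 245–254.

Rockafellar, R.T., Uryasev, S., 2000. Optimization of conditional value-at-risk. *Journal of Risk* 2, 21–41.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26, 1443–1471.

Shaked, M., Shanthikumar, J.G., 2007. *Stochastic Orders*. Springer, New York.

Strassen, V., 1965. The existence of probability measures with given marginals. *The Annals of Mathematical Statistics* 36, 423–439.

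Trindade, A.A., Uryasev, S., Shapiro, A., Zrazhevsky, G., 2007. Financial prediction with constrained tail risk. *Journal of Banking and Finance* 31, 3524–3538.
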